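# Root-$N$ estimation of transition densities without smoothness via iterated forward–reverse representations

Claude

*Autonomous unpublished manuscript*

We estimate the transition density of a diffusion between two fixed states from simulations of the process and of its reverse. By letting forward and reverse paths meet at a sequence of random times, we obtain in every dimension an unbiased estimator with finite variance and finite expected cost. The coefficients enter the variance bound only through lower bounds for the diffusion matrix and the divergence of the velocity. The result therefore holds for measurable coefficients, and uniformly over all incompressible flows. A projection version has an error bound in which the dimension does not appear. With forward simulation alone, the minimax error is of exact order $N^{-1/2}\log N$ on smoothness classes and does not tend to zero on the class of incompressible flows.

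*Keywords:* forward and reverse diffusion; measurable coefficients; minimax rate; transition density; unbiased Monte Carlo estimation

## 1. Introduction

Let $X$ solve the Itô equation
$$dX=a(s,X)\,ds+\sigma(s,X)\,dW(s),\qquad 0\le s\le T, \tag{1.1}$$
in $\mathbb R^d$. With $b=\sigma\sigma^{\mathsf T}$ and $v^i=a^i-\frac12\sum_j\partial_jb^{ij}$, its generator is
$$\mathcal Lf=\tfrac12\operatorname{div}(b\nabla f)+v\cdot\nabla f. \tag{1.2}$$
We take (1.2) as the definition of the model and allow $b$ and $v$ to be bounded and measurable. A continuous transition density $p(s,z,t,z')$ then exists under ellipticity (Nash 1958; Aronson 1968). Our only quantitative assumption is that, for some $\kappa>0$ and $\Lambda\ge0$,
$$b\ge\kappa I,\qquad \operatorname{div}v\ge-\Lambda, \tag{1.3}$$
the latter in the sense of distributions. The case $\Lambda=0$ covers dispersion in an incompressible flow. In turbulent flows, for which Thomson (1987) introduced reverse diffusions, the velocity is large and rough, so error bounds involving its derivatives are of little use.

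We wish to estimate the number $p:=p(0,x,T,y)$. The model is accessible through simulators, which move a given point forward or in reverse between two given times. Cost is the number $N$ of calls to these simulators.

Milstein, Schoenmakers and Spokoiny (2004) wrote $p$ as the integral of the product of a forward and a reverse density at one intermediate time. They estimated this integral from two samples. With a second-order kernel their error is of order $N^{-1/2}$ for $d\le4$ and $N^{-4/(4+d)}$ for $d>4$. Higher-order kernels and projections restore the root-$N$ rate, provided the densities have a number of derivatives proportional to $d$. The method was extended to Markov chains by Milstein *et al.* (2007) and to bridges by Bayer and Schoenmakers (2014).

This need for smoothness reflects a known barrier. From samples alone, integrals of products of densities can be estimated at the root-$N$ rate only if the smoothness is at least $d/4$ (Bickel and Ritov 1988; Birgé and Massart 1995). The energy estimate that follows from (1.3) supplies just one derivative, and only on average over time.

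Other approaches work with the coefficients themselves. They include Malliavin weights (Kohatsu-Higa and Yasuda 2009), exact simulation and continuous-time importance sampling (Beskos *et al.* 2009; Fearnhead *et al.* 2017), and randomized parametrix expansions (Bally and Kohatsu-Higa 2015; Blanchet *et al.* 2026). Several of these are free of bias, but all rely on regularity of the coefficients. We know of no earlier root-$N$ estimator for measurable coefficients in arbitrary dimension.

We show that no smoothness is needed. For every $d$ we construct a random variable $Z$, using at most 93 calls on average, such that
$$\mathrm EZ=p,\qquad \mathrm EZ^2\le e^{2\Lambda T}\Big(\frac{Cd}{\kappa T}\Big)^d \tag{1.4}$$
for every model satisfying (1.3), where $C$ is an absolute constant. Averages of independent copies of $Z$ are thus root-$N$ accurate, uniformly in the size and roughness of the coefficients. On the torus, if the diffusivity in the $k$th coordinate grows like any positive power of $k$, we obtain root-$N$ accuracy uniformly in $d$ as well.

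We also determine what the reverse process contributes. For $\sigma=I$, the minimax errors over all adaptive algorithms have the following orders.

| Class of drifts | Forward calls only | Forward and reverse calls |
|---|---|---|
| Unit ball of $C^\beta$, any integer $\beta\ge1$ | $N^{-1/2}\log N$ | $N^{-1/2}$ |
| Smooth and divergence-free, $d\ge2$ | $1$ | $N^{-1/2}$ |

The main observation is that the bias of a forward–reverse estimator is itself a transition density, namely that of a signed process which receives a small random displacement at the meeting time. This process can be simulated, so the bias can be estimated by a second meeting at another time, and so on. The diffusion supplies a new derivative before each meeting. We arrange the meeting times to spiral inward, so that both the forward and the reverse factor become small. This makes the variances of the corrections decay along with their means.

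Multiplying errors together is the principle behind twicing (Newey *et al.* 2004) and the high-order schemes of Alfonsi and Bally (2021). Twicing at a single time requires additional smoothness, which is why we use distinct times. The randomized summation of a series is taken from McLeish (2011) and Rhee and Glynn (2015).

Section 2 describes the setting. Section 3 derives the iterated representation, and Section 4 proves (1.4). Section 5 treats the projection estimator, Section 6 establishes the table, and Section 7 discusses implementation.

## 2. Forward and reverse simulation and the energy inequality

Let $(E,m)$ be a $\sigma$-finite standard Borel space, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m)$. An *evolution* is a jointly measurable function $p(s,z,t,z')\ge0$, $0\le s<t\le T$, which satisfies the Chapman–Kolmogorov equation everywhere and obeys
$$\int p(s,z,t,z')\,m(dz')\le1,\qquad \int p(s,z,t,z')\,m(dz)\le1. \tag{2.1}$$
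A *forward call* from $(s,z)$ to time $t$ returns a point with sub-probability density $p(s,z,t,\cdot)$. A *reverse call* from $(t,z')$ to time $s$ returns a point with sub-probability density $p(s,\cdot,t,z')$. With the remaining probability, the call reports that the particle has been killed. Different calls use independent randomness.

The operators
$$F_{s,t}f(z')=\int f(z)p(s,z,t,z')\,m(dz),\qquad R_{s,t}g(z)=\int p(s,z,t,z')g(z')\,m(dz')$$
are adjoint to each other. By (2.1) they are contractions on $L^1$, $L^2$ and $L^\infty$. We say that the evolution satisfies the *energy inequality* for a non-negative quadratic form $\mathcal E$ if, for all $f\in L^2$ and $s<t$,
$$\|F_{s,t}f\|^2+\int_s^t\mathcal E(F_{s,r}f)\,dr\le\|f\|^2,\qquad \|R_{s,t}f\|^2+\int_s^t\mathcal E(R_{r,t}f)\,dr\le\|f\|^2. \tag{2.2}$$
The next two lemmas are classical.

**Lemma 2.1.** *Under (1.3), the function $e^{-\Lambda(t-s)}p(s,z,t,z')$ is an evolution on $\mathbb R^d$ satisfying (2.2) with $\mathcal E(f)=\kappa\|\nabla f\|^2$. On the torus, if $b\ge\operatorname{diag}(\kappa_1,\dots,\kappa_d)$, the same holds with $\mathcal E(f)=\sum_k\kappa_k\|\partial_kf\|^2$.*

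*Proof.* The density $p$ represents the weak solutions of the forward and backward equations (Aronson 1968). Constants solve the backward equation, and $e^{\Lambda t}$ is a supersolution of the forward equation. This gives (2.1). For a solution $f$ of either equation, with time running in the appropriate direction,
$$\frac d{dt}\|f\|^2=-\int b\nabla f\cdot\nabla f+\int v\cdot\nabla(f^2)\le-\mathcal E(f)+\Lambda\|f\|^2.$$
The damping factor absorbs the last term. □

For smooth coefficients, a forward call runs (1.1) and keeps the end point with probability $e^{-\Lambda(t-s)}$. A reverse call runs the reverse system of Milstein *et al.* (2004, Theorem 3.1). Its weight is $\mathcal Y=\exp(-\int\operatorname{div}v)$, and the end point is kept with probability $e^{-\Lambda(t-s)}\mathcal Y\le1$. In Sections 3–5 we work with the damped density. Multiplication by $e^{\Lambda T}$ then gives an estimate of the original one.

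**Lemma 2.2** (Nash 1958). *If an evolution on $\mathbb R^d$ satisfies (2.2) with $\mathcal E(f)=\kappa\|\nabla f\|^2$, then $p(s,z,t,z')\le(4\kappa(t-s))^{-d/2}$.*

*Proof.* We use Nash's inequality in the form
$$\|f\|^{2+4/d}\le\frac2{\pi ed}\|\nabla f\|^2\|f\|_1^{4/d},$$
which follows from the Euclidean logarithmic Sobolev inequality (Weissler 1978) by Jensen's inequality. Take $f\in L^2$ with $\|f\|_1\le1$. The non-increasing function $u(r)=\|F_{s,s+r}f\|^2$ satisfies $(u^{-2/d})'\ge\pi e\kappa$ almost everywhere while it is positive. Hence $u(r)\le(\pi e\kappa r)^{-d/2}$, and the same holds for $R$.

Splitting $[s,t]$ at its midpoint bounds the density almost everywhere by $(\pi e\kappa(t-s)/2)^{-d/2}$. The Chapman–Kolmogorov equation and (2.1) extend the bound to every point. Finally, $\pi e/2>4$. □

## 3. A forward–reverse representation with infinitely many meetings

Here and in Section 4 we consider an evolution on $\mathbb R^d$ with $\mathcal E(f)=\kappa\|\nabla f\|^2$. Rescaling time by $T$ and space by $\sqrt{\kappa T}$, we may assume $\kappa=T=1$. By Lemma 2.2,
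$$p(s,z,t,z')\le1\qquad\text{whenever }t-s\ge\tfrac14. \tag{3.1}$$

Choose independent *meeting times* $\tau_j$, $j\ge1$, such that $(-1)^j(\tau_j-\frac12)$ is uniform on $(\frac1{j+4},\frac1{j+3})$. Thus
$$\tfrac14<\tau_1<\tau_3<\dots<\tfrac12<\dots<\tau_4<\tau_2<\tfrac34.$$
For each $j$, partition $\mathbb R^d$ into cubes of side $\delta_j=1/(3j+12)$. Let $K_j(z,z')=\delta_j^{-d}$ if $z$ and $z'$ lie in the same cube, and let $K_j(z,z')=0$ otherwise. The operator $\Pi_j$ with kernel $K_j$ is an orthogonal projection. The Poincaré inequality on a cube gives
$$\|(I-\Pi_j)f\|^2\le(\delta_j/\pi)^2\|\nabla f\|^2. \tag{3.2}$$

Let $f_j$ be the function obtained by evolving the point mass at $x$ forward from time $0$ to $\tau_j$, applying $I-\Pi_i$ on the way at every $\tau_i$ with $i$ odd and $i<j$. Let $g_j$ be obtained by evolving the point mass at $y$ in reverse from time $1$ to $\tau_j$, applying $I-\Pi_i$ at every $\tau_i$ with $i$ even and $i<j$. For example,
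$$f_1=p(0,x,\tau_1,\cdot),\qquad f_3=F_{\tau_1,\tau_3}(I-\Pi_1)f_1,$$
$$g_2=p(\tau_2,\cdot,1,y),\qquad g_3=R_{\tau_3,\tau_2}(I-\Pi_2)g_2.$$
The numbers of factors $I-\Pi_i$ in $f_j$ and $g_j$ are, respectively,
$$k_j=\lfloor j/2\rfloor,\qquad l_j=\lfloor(j-1)/2\rfloor,\qquad\text{so that } k_j+l_j=j-1.$$

**Lemma 3.1.** *For every $j\ge1$,*
$$\mathrm E\|f_j\|^2\le64^{-k_j},\qquad \mathrm E\|g_j\|^2\le64^{-l_j},\qquad \mathrm E\big[\|f_j\|^2\|g_j\|^2\big]\le64^{1-j}.$$

*Proof.* For $i\ge1$, put $A_i=\|(I-\Pi_i)f_i\|^2$ if $i$ is odd and $A_i=\|(I-\Pi_i)g_i\|^2$ if $i$ is even. Put $A_{-1}=A_0=1$.

Let $i$ be odd. Then $f_i=F_{s,\tau_i}f$, where $s=\tau_{i-2}$ and $f=(I-\Pi_{i-2})f_{i-2}$. For $i=1$ we take instead $s=\frac14$ and $f=p(0,x,\frac14,\cdot)$. In both cases $\|f\|^2\le A_{i-2}$, and $(s,f)$ is independent of $\tau_i$. The density of $\tau_i$ is at most $(i+4)^2$. By (3.2) and (2.2),
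$$\mathrm E[A_i\mid s,f]\le\frac{\delta_i^2(i+4)^2}{\pi^2}\int_s^1\|\nabla F_{s,r}f\|^2\,dr\le\frac{A_{i-2}}{9\pi^2}\le\frac{A_{i-2}}{64}.$$
The same argument applies to even $i$, with $R$ in place of $F$.

By contraction, $\|f_j\|^2\le A_i$ and $\|g_j\|^2\le A_{i'}$, where $i$ is the odd and $i'$ the even member of $\{j-2,j-1\}$. The variable $A_i$ depends only on the odd meeting times and $A_{i'}$ only on the even ones. They are therefore independent, and all three bounds follow. □

These functions can be simulated. Given the meeting times, a *forward walker of order $j$* starts at $(0,x)$ with weight $1$. It moves by forward calls through the times $\tau_i$, with $i$ odd and $i<j$, and then on to $\tau_j$. At each intermediate time $\tau_i$ it tosses a fair coin:

- On heads, its weight is multiplied by $2$.
- On tails, its weight is multiplied by $-2$, and it moves to a uniform point of its current cube in the $i$th partition.

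A killed walker has weight zero. Denote the final position and weight by $(X_j,\mathcal X_j)$. A *reverse walker* $(Y_j,\mathcal Y_j)$ starts at $(1,y)$ and uses reverse calls and the even indices in the same way. All walkers are conditionally independent given the meeting times, and $\mathrm E_\tau$ denotes the conditional expectation.

A coin toss acts as $I-\Pi_i$ on the weighted law of the position. It acts as $(I+\Pi_i)/2$, a contraction on $L^\infty$, on the unweighted law. In view of (3.1), for $\varphi\in L^2$ we obtain
$$\mathrm E_\tau[\mathcal X_j\varphi(X_j)]=\langle f_j,\varphi\rangle,\qquad \mathrm E_\tau[\mathcal X_j^2\varphi(X_j)^2]\le4^{k_j}\|\varphi\|^2. \tag{3.3}$$
The same holds for $(Y_j,\mathcal Y_j)$, with $g_j$ and $l_j$.

**Theorem 3.1.** *The transition density has the absolutely convergent representation*
$$p(0,x,1,y)=\sum_{j=1}^\infty\mathrm E\big[\mathcal X_j\mathcal Y_jK_j(X_j,Y_j)\big]. \tag{3.4}$$

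*Proof.* By (3.3), the conditional mean of the $j$th term is $\theta_j=\langle\Pi_jf_j,g_j\rangle$. The operators $F$ and $R$ are adjoint and the $\Pi_i$ are self-adjoint. Hence $\langle f_j,g_j\rangle$ is the kernel of the evolution from $(0,x)$ to $(1,y)$ with $I-\Pi_i$ inserted at time $\tau_i$ for all $i<j$. In particular,
$$\langle f_1,g_1\rangle=p,\qquad \langle f_j,g_j\rangle-\theta_j=\langle(I-\Pi_j)f_j,g_j\rangle=\langle f_{j+1},g_{j+1}\rangle.$$
Thus $p=\sum_{j<n}\theta_j+\langle f_n,g_n\rangle$ for every $n$. By Lemma 3.1, both $\mathrm E|\theta_n|$ and $\mathrm E|\langle f_n,g_n\rangle|$ are at most $8^{1-n}$. □

## 4. Accuracy of the iterated kernel estimator

To estimate the $j$th term of (3.4), draw $\tau_1,\dots,\tau_j$ once. Then run $n=16^j$ forward walkers and $n$ reverse walkers of order $j$, and put
$$U_j=\frac1{n^2}\sum_{r,r'=1}^n\mathcal X_j^{(r)}\mathcal Y_j^{(r')}K_j\big(X_j^{(r)},Y_j^{(r')}\big). \tag{4.1}$$
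This takes at most $(j+1)16^j$ calls. For $j=1$ it has the form of the estimator of Milstein *et al.* (2004).

**Lemma 4.1.** *We have $\mathrm EU_j^2\le64^{-j}(192+\delta_j^{-d})$.*

*Proof.* Expand $U_j^2$ and sort the pairs of summands according to which walkers they share. This gives
$$\begin{aligned}\mathrm E_\tau U_j^2\le\theta_j^2&+\frac1n\mathrm E_\tau\big[\mathcal X_j^2(\Pi_jg_j)(X_j)^2\big]+\frac1n\mathrm E_\tau\big[\mathcal Y_j^2(\Pi_jf_j)(Y_j)^2\big]\\&+\frac1{n^2}\mathrm E_\tau\big[\mathcal X_j^2\mathcal Y_j^2K_j(X_j,Y_j)^2\big].\end{aligned}$$
Now use (3.3), together with $\mathcal Y_j^2\le4^{l_j}$ and $\|K_j(\cdot,z')\|^2=\delta_j^{-d}$, to get
$$\mathrm E_\tau U_j^2\le\|f_j\|^2\|g_j\|^2+\frac{4^{k_j}\|g_j\|^2+4^{l_j}\|f_j\|^2}{n}+\frac{4^{j-1}\delta_j^{-d}}{n^2}. \tag{4.2}$$
Both $k_j$ and $l_j$ lie in $[j/2-1,j/2]$. By Lemma 3.1, the expectations of the three terms are at most $64\cdot64^{-j}$, $128\cdot64^{-j}$ and $64^{-j}\delta_j^{-d}$. □

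The middle term of (4.2) is the reason for alternating the meeting times. The growing weight of each walker is paired with the small norm of the function on the other side.

Draw an independent index $H$ with $\mathrm P(H=j)=\pi_j:=31\cdot32^{-j}$, $j\ge1$, and set
$$Z=U_H/\pi_H.$$
For general $\kappa$ and $T$, multiply this by $(\kappa T)^{-d/2}$ to undo the rescaling.

**Theorem 4.1.** *Let $d\ge1$, and consider any evolution on $\mathbb R^d$ satisfying (2.2) with $\mathcal E(f)=\kappa\|\nabla f\|^2$. For all $x$ and $y$, the variable $Z$ uses at most 93 calls on average, and*
$$\mathrm EZ=p(0,x,T,y),\qquad \mathrm EZ^2\le\Big(\frac{Cd}{\kappa T}\Big)^d,$$
*where $C$ is an absolute constant. For a diffusion satisfying (1.3), the variable $e^{\Lambda T}Z$ has the properties (1.4).*

*Proof.* Let $\kappa=T=1$. The expected number of calls is at most $31\sum_j(j+1)2^{-j}=93$. By Lemma 4.1,
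$$\mathrm EZ^2=\sum_j\frac{\mathrm EU_j^2}{\pi_j}\le\frac1{31}\sum_j2^{-j}\big(192+(3j+12)^d\big)\le(Cd)^d.$$
In particular $Z$ is integrable, and $\mathrm EZ=\sum_j\mathrm EU_j=p$ by Theorem 3.1. Rescaling and Lemma 2.1 complete the proof. □

*Remark 4.1.* No bandwidth has to be matched to the sample size. Independent copies of $Z$ obey the ordinary central limit theorem with mean exactly $p$. Their sample variance therefore gives asymptotic confidence intervals.

*Remark 4.2.* Ellipticity can be replaced by any positive amount of smoothing. Suppose the density is bounded for $t-s\ge1/8$. Suppose also that $F_{s,t}$ and $R_{s,t}$ map $L^2$ to the Sobolev space $H^\alpha$ with norm at most $C(t-s)^{-\gamma}$, for some $\alpha\in(0,1]$ and $\gamma>0$. We have $\|(I-\Pi_j)f\|\le C\delta_j^\alpha\|f\|_{H^\alpha}$ and $|\tau_j-\tau_{j-2}|\ge(j+3)^{-2}$. Starting the argument at times $1/8$ and $7/8$, Lemma 3.1 then holds up to a constant with $\delta_j=cj^{-2\gamma/\alpha}$ and $c$ small. Since $\sum_j2^{-j}\delta_j^{-d}$ still converges, $Z$ is again unbiased with finite variance and finite expected cost.

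## 5. The iterated projection estimator

We now remove the dimension from the error bound. Let $m(E)=1$, let $\{\varphi_\ell\}$ be a known real orthonormal basis of $L^2(m)$, and let $\lambda_\ell\ge0$. Suppose that (2.2) holds with
$$\mathcal E(f)=\sum_\ell\lambda_\ell\langle f,\varphi_\ell\rangle^2,$$
and define
$$q(s)=\sup_z\sum_\ell e^{-s\lambda_\ell}\varphi_\ell(z)^2.$$
We assume that, for some finite $Q,B\ge1$,
$$q(T/150)\le Q,\qquad p(s,z,t,z')\le B\quad\text{for }t-s\ge T/4. \tag{5.1}$$

Given $N\ge3$, put $J=\lceil\log N\rceil$ and $\lambda=15J/T$. Let $\varphi(z)$ be the column vector of those $\varphi_\ell(z)$ with $\lambda_\ell\le\lambda$, and let $\Pi$ be the projection onto their span. Then
$$|\varphi(z)|^2\le D:=e^{J/10}Q,\qquad \|(I-\Pi)f\|^2\le\mathcal E(f)/\lambda. \tag{5.2}$$
Divide $[T/4,3T/4]$ into $J$ equal intervals, and choose $t_i$ uniformly in the $i$th interval, independently. Define
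$$\alpha_k=\int p(0,x,t_k,z)\varphi(z)\,m(dz),\qquad \gamma_i=\int\varphi(z)p(t_i,z,T,y)\,m(dz),$$
$$M_{ik}=\iint\varphi(z)\,p(t_i,z,t_k,z')\,\varphi(z')^{\mathsf T}\,m(dz)\,m(dz'),\qquad i<k.$$
Set $M_{ik}=0$ for $i\ge k$. Assemble these blocks into vectors $\alpha,\gamma$ and a strictly upper triangular block matrix $M$. We approximate $p$ by
$$p_J=\alpha^{\mathsf T}(I+M)^{-1}\gamma. \tag{5.3}$$
With a single meeting time, this reduces to the projection formula of Milstein *et al.* (2004).

Write
$$u^{\mathsf T}=\alpha^{\mathsf T}(I+M)^{-1},\qquad w=(I+M)^{-1}\gamma,\qquad \bar k=J+1-k,\qquad \rho=2/15<e^{-2}.$$

**Lemma 5.1.** *We have $\|(I+M)^{-1}\|\le J$, $|u_i|^2\le B$ and $|w_k|^2\le B$. Moreover,*
$$\mathrm E(p-p_J)^2\le B^2\rho^J,\qquad \mathrm E|u_i|^2\le B\rho^{i-1},\qquad \mathrm E|w_k|^2\le B\rho^{\bar k-1},$$
*and $\mathrm E[|u_i|^2|w_k|^2]\le B^2\rho^{i+\bar k-2}$ for $i<k$.*

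*Proof.* In this proof let $f_1=p(0,x,t_1,\cdot)$ and $f_{i+1}=F_{t_i,t_{i+1}}(I-\Pi)f_i$. By induction,
$$f_k=p(0,x,t_k,\cdot)-\sum_{i<k}F_{t_i,t_k}\Pi f_i. \tag{5.4}$$
The coefficient vectors of the $\Pi f_k$ therefore solve the triangular system $u^{\mathsf T}(I+M)=\alpha^{\mathsf T}$, so they equal the $u_k$. In particular $|u_k|^2\le\|f_1\|^2\le B$. Pairing (5.4) for $k=J$ with $p(t_J,\cdot,T,y)$ gives
$$p-p_J=p-u^{\mathsf T}\gamma=\langle(I-\Pi)f_J,\;p(t_J,\cdot,T,y)\rangle. \tag{5.5}$$

Put $A_0=B$ and $A_i=\|(I-\Pi)f_i\|^2$. The density of $t_i$ is $2J/T$. As in Lemma 3.1, inequalities (5.2) and (2.2) yield
$$\mathrm E[A_i\mid t_1,\dots,t_{i-1}]\le\frac{2J}{T\lambda}A_{i-1}=\rho A_{i-1}.$$
By (5.5), $(p-p_J)^2\le BA_J$. Also $|u_i|^2\le A_{i-1}$, and $A_{i-1}$ depends only on $t_1,\dots,t_{i-1}$. The same argument in reverse time bounds $|w_k|^2$ by a function of $t_{k+1},\dots,t_J$ that is at most $B$ and has mean at most $B\rho^{\bar k-1}$. For $i<k$ these two majorants are independent.

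Finally, consider $\tilde u^{\mathsf T}(I+M)=\xi^{\mathsf T}$, where only the $i$th block of $\xi$ is non-zero. Then $\tilde u_k=0$ for $k<i$, and $\tilde u_i=\xi_i$. For $k>i$, the block $\tilde u_k$ is the coefficient vector of $\Pi\tilde f_k$, where
$$\tilde f_{i+1}=-F_{t_i,t_{i+1}}(\xi_i^{\mathsf T}\varphi),\qquad \tilde f_{k+1}=F_{t_k,t_{k+1}}(I-\Pi)\tilde f_k.$$
Thus every block of $(I+M)^{-1}$ has norm at most one, and the whole matrix has norm at most $J$. □

We estimate all blocks by independent sample means, counting killed particles as zero:

- For $\alpha_k$, use $\lceil N/\bar k^2\rceil$ forward calls from $(0,x)$.
- For $\gamma_i$, use $\lceil N/i^2\rceil$ reverse calls from $(T,y)$.
- For $M_{ik}$, use $\lceil N/(i\bar k)^2\rceil$ forward calls from time $t_i$ to $t_k$, with starting points drawn from $m$.

Let $\hat p^{\,\mathrm{pr}}$ be $\hat\alpha^{\mathsf T}(I+\hat M)^{-1}\hat\gamma$, truncated to $[0,B]$.

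**Theorem 5.1.** *Under (2.2) and (5.1), the estimator $\hat p^{\,\mathrm{pr}}$ uses at most $CN$ calls and satisfies*
$$\mathrm E(\hat p^{\,\mathrm{pr}}-p)^2\le C\Big(\frac{B^3}N+\frac{B^2Q^4}{N^{3/2}}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* The bound on the number of calls follows from $\sum i^{-2}<\infty$ and $J^2\le CN$. Put
$$\Delta=\hat M-M,\qquad r=\hat\alpha-\alpha-\Delta^{\mathsf T}u,\qquad r'=\hat\gamma-\gamma-\Delta w.$$
Substituting $\hat\alpha=(I+\hat M)^{\mathsf T}u+r$ and $\hat\gamma=(I+\hat M)w+r'$ gives the identity
$$\hat\alpha^{\mathsf T}(I+\hat M)^{-1}\hat\gamma-p_J=S+r^{\mathsf T}(I+\hat M)^{-1}r', \tag{5.6}$$
where
$$S=(\hat\alpha-\alpha)^{\mathsf T}w+u^{\mathsf T}(\hat\gamma-\gamma)-u^{\mathsf T}\Delta w.$$

Given the times, $S$ is a sum of independent centred terms. By (5.1), a single observation for $\alpha_k$ contributes second moment at most $B|w_k|^2$, and one for $\gamma_i$ at most $B|u_i|^2$. By (5.2), one for $M_{ik}$ contributes at most $D|u_i|^2|w_k|^2$. If $i+\bar k\le J/2$, then $t_k-t_i\ge T/4$, and (5.1) allows us to replace $D$ by $B$. Lemma 5.1 now gives
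$$\mathrm ES^2\le\frac{2B^2}N\sum_{i\ge1}i^2\rho^{i-1}+\frac{B^3}N\Big(\sum_{i\ge1}i^2\rho^{i-1}\Big)^2+\frac{J^6DB^2\rho^{J/2-2}}N.$$
Since $\rho^{J/2}\le1/N$, this is at most $C(B^3/N+B^2J^6D/N^2)$.

Each block is a mean of at least $N/J^4$ independent observations of Hilbert–Schmidt norm at most $D$. Therefore
$$\mathrm E|\hat\alpha-\alpha|^4+\mathrm E|\hat\gamma-\gamma|^4+\mathrm E\|\Delta\|^4\le CJ^{12}D^4/N^2.$$
As $|u|^2$ and $|w|^2$ are at most $JB$, it follows that $\mathrm E|r|^4+\mathrm E|r'|^4\le CB^2J^{14}D^4/N^2$.

On the event $\|\Delta\|\le1/(2J)$ we have $\|(I+\hat M)^{-1}\|\le2J$. On this event the last term of (5.6) contributes at most $CB^2J^{16}D^4/N^2$ to the mean squared error, and truncation can only reduce the error. The complementary event has probability at most $CJ^{16}D^4/N^2$, and there the error is at most $B$. Finally, $\mathrm E(p-p_J)^2\le B^2/N^2$ and $J^{16}D^4\le CQ^4N^{1/2}$. □

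**Corollary 5.1.** *Consider (1.2) on $(\mathbb R/2\pi\mathbb Z)^d$, with densities taken relative to the uniform probability measure. Suppose that $\operatorname{div}v\ge-\Lambda$ and $b\ge\operatorname{diag}(1,2^\nu,\dots,d^\nu)$ for some $\nu>0$. Then $p(0,x,T,y)$ can be estimated from $N$ calls with mean squared error at most $C(\nu,\Lambda,T)/N$. The constant does not depend on $d$, $x$, $y$ or the coefficients.*

*Proof.* Use the trigonometric basis, with $\lambda_\ell=\sum_kk^\nu\ell_k^2$, and put $\vartheta(s)=\sum_{n\in\mathbb Z}e^{-sn^2}$. Then
$$\log q(s)=\sum_{k\le d}\log\vartheta(k^\nu s)\le\int_0^\infty\log\vartheta(z^\nu s)\,dz=C_\nu s^{-1/\nu}.$$
So $Q$ can be chosen independently of $d$.

To bound $B$ we repeat Nash's argument. Splitting the spectrum at an arbitrary level $\mu>0$ gives
$$\|f\|^2\le\mathcal E(f)/\mu+e^{\mu s}q(s)\qquad\text{if }\|f\|_1\le1.$$
If $h:=\log(\|f\|^2/2)>0$, take $s=(2C_\nu/h)^\nu$ and $\mu=h/(2s)$. The last term is then at most $\|f\|^2/2$, so $\mathcal E(f)\ge c_\nu h^{1+\nu}\|f\|^2$. Along the forward or reverse evolution this gives $h'\le-c_\nu h^{1+\nu}$ while $h>0$. Hence $h\le(\nu c_\nu t)^{-1/\nu}$ after time $t$. As in Lemma 2.2, the damped density is at most $2\exp(C'_\nu(t-s)^{-1/\nu})$. Now apply Theorem 5.1. □

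## 6. The limits of forward simulation

In this section $\sigma=I$ and $T=1$, the points $x,y\in\mathbb R^d$ are fixed, and densities are undamped. We write $p_a$ for the target under drift $a$, so that $p_0=(2\pi)^{-d/2}e^{-|x-y|^2/2}$. We consider two classes of drifts:

- $\mathcal S_\beta$, for an integer $\beta\ge1$, consists of the drifts whose components have all space–time derivatives of order at most $\beta$ bounded by one.
- $\mathcal V$ consists of the smooth divergence-free drifts that are bounded together with their derivatives.

An algorithm may be randomized and may choose every call in the light of earlier answers. For a class $\mathcal C$, let $\varepsilon_N^{FR}(\mathcal C)$ be the minimax root mean squared error over algorithms that make at most $N$ calls on average under each drift in $\mathcal C$. Let $\varepsilon_N^F(\mathcal C)$ be the same quantity when only forward calls are allowed. Forward calls may be taken without killing. Constants below may depend on $d$, $\beta$, $x$ and $y$.

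We use the standard two-point bound. Suppose that, for every possible call, the relative entropy between the laws of the answer under $a$ and under $a'$ is at most $1/(8N)$. By the chain rule, the relative entropy between the complete records is at most $1/8$. By Pinsker's inequality, the error under one of the two drifts is then at least $c|p_a-p_{a'}|$.

**Lemma 6.1.** *For large $N$, $\varepsilon_N^F(\mathcal S_\beta)\ge cN^{-1/2}\log N$.*

*Proof.* We compare zero drift with a weak attraction towards $y$ that acts on many scales. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Put
$$a(t,z)=-\eta\,\chi\Big(\frac{z-y}{\sqrt{h_t}}\Big)\frac{z-y}{h_t},\qquad h_t=1-t+\delta^2,$$
with $\eta=c_1N^{-1/2}$ and $\delta=N^{-1/(2+4\beta)}$. Derivatives of $a$ of order at most $\beta$ are bounded by $C\eta\delta^{-1-2\beta}=Cc_1$. Thus $a\in\mathcal S_\beta$ if $c_1$ is small.

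Consider a call from $(s,z)$, and let $X$ be Brownian motion started there. By Girsanov's theorem, the relative entropy of the answer under zero drift with respect to that under $a$ is at most
$$\frac12\mathrm E\int_s^1|a(t,X_t)|^2dt\le2\eta^2\int_s^1\mathrm P\big(|X_t-y|\le2\sqrt{h_t}\big)\frac{dt}{h_t}.$$
The times with $h_t\ge h_s/2$ contribute at most $\log2$ to the last integral. At the remaining times $t-s>h_s/2$, so the probability is at most $C(h_t/h_s)^{d/2}$. These times contribute at most $C$. Every call therefore has relative entropy at most $C\eta^2$, which is below $1/(8N)$ if $c_1$ is small.

Now let $X$ be the Brownian bridge from $x$ to $y$, whose drift is $(y-X_t)/(1-t)$. Girsanov's formula for the density reads
$$\frac{p_a}{p_0}=\mathrm E\exp\Big(\int_0^1a\cdot dX-\frac12\int_0^1|a|^2dt\Big).$$
Write $\chi_t=\chi((X_t-y)/\sqrt{h_t})$. Since $\eta\le1$ and $h_t\ge1-t$, Jensen's inequality gives
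$$\log\frac{p_a}{p_0}\ge\int_0^1\mathrm E\Big[\frac{\eta\chi_t|X_t-y|^2}{h_t(1-t)}-\frac{\eta^2\chi_t^2|X_t-y|^2}{2h_t^2}\Big]dt\ge\frac\eta2\int_0^1\frac{\mathrm E[\chi_t|X_t-y|^2]}{h_t(1-t)}\,dt.$$
The vector $(X_t-y)/\sqrt{1-t}$ is Gaussian, with covariance $tI$ and mean of norm at most $|x-y|$. For $\delta^2\le1-t\le\frac12$ we therefore have $\mathrm E[\chi_t|X_t-y|^2]\ge c(1-t)$, and also $h_t\le2(1-t)$. Consequently $p_a-p_0\ge c\eta\log N$, and the two-point bound applies. □

The matching upper bound uses the classical technique of splitting. Related uses for diffusions appear in Giles and Haji-Ali (2024) and Gupta and Juneja (2026).

**Lemma 6.2.** *For large $N$, $\varepsilon_N^F(\mathcal S_\beta)\le CN^{-1/2}\log N$.*

*Proof.* Uniformly over the class, the density has a Gaussian upper bound, and $p(0,x,1,\cdot)$ is Hölder continuous with some exponent $\alpha>0$ (Aronson 1968). For $1\le k\le L$ put
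$$r_k=2^{-k},\qquad t_k=1-r_k^2,\qquad \psi_k(z)=r_k^{-d}e^{-|z-y|/r_k},$$
and put $t_{L+1}=1$. Let $g_{L+1}$ be the uniform density on the ball of radius $r_L$ about $y$, and let $g_k=R_{t_k,1}g_{L+1}$. The Gaussian bound gives
$$g_k+g_{k+1}\le C\psi_k,\qquad R_{t_k,t_{k+1}}\psi_k^2\le C\psi_k^2.$$

Let $\mu_1$ be the empirical measure of $n$ calls from $(0,x)$ to $t_1$. Given $\mu_k$, draw a Poisson process with intensity $n\psi_k\mu_k$. From each of its points $z$, make a call to $t_{k+1}$ and give the result weight $1/(n\psi_k(z))$. These weighted points form $\mu_{k+1}$.

The mean measure $\mathrm E\mu_k$ has density $p(0,x,t_k,\cdot)\le C$, so $\mathrm E\mu_k(\psi_k)\le C$. The expected number of calls is thus at most $CLn$. The sequence $\mu_k(g_k)$ is a martingale, and its increments have conditional variance
$$\frac1n\,\mu_k\Big(\frac{R_{t_k,t_{k+1}}g_{k+1}^2}{\psi_k}\Big)\le\frac Cn\,\mu_k(\psi_k).$$
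Hence $\mu_{L+1}(g_{L+1})$ has variance at most $CL/n$ and bias at most $C2^{-\alpha L}$. Take $L=\lceil\alpha^{-1}\log_2N\rceil$ and $n=\lfloor cN/L\rfloor$. □

**Lemma 6.3.** *If $d\ge2$, then $\varepsilon_N^F(\mathcal V)\ge p_0/2$ for every $N$.*

*Proof.* Fix $y'\ne y$, and let $p_0'$ be the Brownian transition density from $(0,x)$ to $(1,y')$. Let $\Gamma$ be a circle with diameter $[y,y']$ and centre $o$. Let $A$ be the skew-symmetric matrix generating rotations of unit speed in its plane.

For small $r$, choose a smooth function $\chi_r$ that is invariant under these rotations about $o$, equals one within distance $r$ of $\Gamma$, and vanishes beyond distance $2r$. Choose a smooth $\omega_r$ supported in $(1-r^3,1)$ with integral $\pi$. Then
$$a_r(t,z)=\omega_r(t)\chi_r(z)A(z-o)$$
belongs to $\mathcal V$.

The reverse diffusion has drift $-a_r$ and weight one. While it stays within distance $r$ of $\Gamma$, it is a Brownian motion in a rotating frame. Started at $(1,y)$, it therefore lies within distance $r$ of $y'$ at time $1-r^3$ with probability tending to one. Before that time the drift vanishes. The Chapman–Kolmogorov equation gives $p_{a_r}\to p_0'$ as $r\to0$.

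Run any forward algorithm under zero drift. Realize each call by a Brownian path, and continue that path to time $1$. Almost surely there are finitely many paths, each starts before time $1$, and none ends on $\Gamma$. For all small $r$ they all avoid the space–time support of $a_r$. With the same noise, the run under $a_r$ is then identical to the run under zero drift.

By Fatou's lemma, the worst-case mean squared error is at least $\mathrm E_0(\hat p-p_0')^2$. It is also at least $\mathrm E_0(\hat p-p_0)^2$. Its square root is thus at least $|p_0-p_0'|/2$. Now let $|y'|\to\infty$. □

**Theorem 6.1.** *For every $d\ge1$ and every integer $\beta\ge1$, as $N\to\infty$,*
$$\varepsilon_N^{FR}(\mathcal S_\beta)\asymp\varepsilon_N^{FR}(\mathcal V)\asymp N^{-1/2},\qquad \varepsilon_N^F(\mathcal S_\beta)\asymp N^{-1/2}\log N.$$
*If $d\ge2$, then $\varepsilon_N^F(\mathcal V)\asymp1$.*

*Proof.* The statements about forward algorithms follow from Lemmas 6.1–6.3 and Lemma 2.2. Both classes satisfy (1.3) with $\kappa=1$ and $\Lambda=d$, so Theorem 4.1 gives the upper bounds for $\varepsilon_N^{FR}$.

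For the lower bounds, take a constant drift $a\ne y-x$ with $|a|\le\frac12$. Shift it by $1/(2\sqrt N)$ in the direction of $y-x-a$. Both drifts belong to both classes. A call in either direction has relative entropy at most $1/(8N)$, while the target changes by at least $cN^{-1/2}$. □

*Remark 6.1.* In particular, no unbiased estimator based on forward calls has both variance and expected cost bounded over $\mathcal S_\beta$, however large $\beta$ is. By time reversal, Lemma 6.3 also holds for algorithms that use only reverse calls. On $\mathcal V$, neither simulator alone permits uniform consistency, whereas together they give the parametric rate.

## 7. Implementation

### 7.1. Arithmetic cost

The double sum in (4.1) factorizes. For each occupied cube, multiply the total forward weight by the total reverse weight. Then add these products and divide by $n^2\delta_j^d$. Sorting the walkers into cubes takes $O(dj16^j)$ operations. One copy of $Z$ therefore needs $O(d)$ operations on average, in addition to the calls.

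### 7.2. Numerical schemes

Theorem 4.1 can be applied directly to a scheme
$$\bar X_{k+1}=\Phi_k(\bar X_k)+\sqrt{\kappa h}\,\xi_k,$$
where the $\xi_k$ are independent standard Gaussian vectors and each $\Phi_k$ is a diffeomorphism with $|\det D\Phi_k|\ge e^{-\Lambda h}$. Interpolate the noise by Brownian motion. At time $kh$ apply $\Phi_k$, and let the particle survive with probability $e^{-\Lambda h}$.

This operation and its adjoint are contractions on $L^1$ and $L^\infty$, so (2.1) and (2.2) hold exactly. In a reverse call one applies $\Phi_k^{-1}$, and the particle survives with probability $e^{-\Lambda h}/|\det D\Phi_k|$, evaluated at the new point. The resulting estimator is unbiased for the density of the scheme, and (1.4) holds independently of $h$.

### 7.3. Limitations

Our bounds count simulator calls. The work needed to simulate a rough diffusion accurately is a separate matter and does depend on its coefficients. The variable $Z$ can be negative, and the numerical constants were chosen to keep the proofs short. We do not know whether the factor $(Cd)^d$ in (1.4) can be reduced to $C^d$.
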